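# A short proof of the 12/11 bound for 3-terminal cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an undirected graph with non-negative edge weights and three terminal nodes, a *3-cut* is a set of edges whose deletion leaves the terminals in three different components. Cheung, Cunningham, and Tang, and independently Karger, Klein, Stein, Thorup, and Young, proved that some 3-cut weighs at most $\frac{12}{11}$ times the value of the linear-programming relaxation of Călinescu, Karloff, and Rabani, and that no smaller constant will do. We give a shorter proof of both statements. It keeps the thresholds and examples of Karger *et al.*, but replaces their geometric analysis by two counting lemmas of a few lines each. It needs no planar duality, no classification of cuts, and no subdivision of edges. The same two lemmas yield the exact bound of Cheung, Cunningham, and Tang for solutions having a given denominator.

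## 1 Introduction

Let $G=(V,E)$ be an undirected graph with edge weights $c_e\ge 0$, and let $T=\{t_1,t_2,t_3\}$ be a set of terminal nodes. A *3-cut* is a set $S\subseteq E$ that meets every path joining two terminals. Its weight is $c(S)=\sum_{e\in S}c_e$. Finding a 3-cut of least weight is $\mathcal{NP}$-hard, by a result of Dahlhaus, Johnson, Papadimitriou, Seymour, and Yannakakis [7].

Călinescu, Karloff, and Rabani [4] introduced the following relaxation, called $(LP3)$ in [5]. Here $G$ is made complete by adding edges of weight zero, and $x_{vv}$ stands for $0$.

$$
(LP)\qquad
\begin{array}{lll}
\text{minimize} & \sum_{e\in E}c_ex_e & \\
\text{subject to} & x_{st}=1, & s,t\in T,\ s\ne t\\
& \sum_{t\in T}x_{tv}=2, & v\in V\\
& x_{uw}\le x_{uv}+x_{vw}, & u,v,w\in V\\
& x_e\ge 0, & e\in E.
\end{array}
$$

They bounded the ratio of the least weight of a 3-cut to the value of $(LP)$ by $\frac76$. The best constant is $\frac{12}{11}$. This was shown by Cunningham and Tang [6], in fuller form with Cheung [5], and independently by Karger, Klein, Stein, Thorup, and Young [8].

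The proof in [5] first reduces an arbitrary instance to one on a triangular grid. It then solves a dual pair of linear programs, using an inductive weighting of the faces for one, and three potential functions on the planar dual for the other.

The proof in [8] is shorter, and is the closest to ours. For the upper bound, edges are subdivided until each is parallel to a side of a triangle, and one computes the density with which random rays and lines cross them. For the lower bound, the weights are built from paths between terminals. Planar duality shows that a minimal 3-cut has one of two shapes, and crossings with the paths are counted for each shape. Recently Brakensiek, Huang, Potechin, and Zwick [3, Appendix B.1] derived the lower bound again, for slightly modified examples, by way of a stronger relaxation with local distributions on labellings.

Our proof rests on two facts about three lines, one parallel to each side of the triangle.

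- If the lines are concurrent, the three cuts that they define together weigh at least as much as two 3-cuts (Lemma 4). The reason is that one new element cannot change both the minimum and the maximum of a non-empty set. This applies directly to every edge of the given graph.
- If a 3-cut meets each of the three terminal paths along the lines just once, the levels of the lines sum to less than the height of the triangle (Lemma 5). This is seen by looking at the ends of a single edge. It applies to every 3-cut, whatever its shape.

These two arguments are our contribution. The thresholds over which we average and the paths that we use come from [8], and the extra unit of weight on the sides of the triangle appears in [3].

Sections 2 and 3 contain the whole proof that $\frac{12}{11}$ is valid and best possible. Section 4, which is not needed for that result, derives the finer bound of [5] for each denominator.

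## 2 Triangle embeddings

Let $e^1,e^2,e^3$ be the unit vectors of $\mathbf R^3$. A *triangle embedding* assigns to each node $v$ a non-negative vector $y(v)\in\mathbf R^3$ with component-sum 1, in such a way that $y(t_i)=e^i$. Its *value* is
$$L(y)=\frac12\sum_{uv\in E}c_{uv}\,\|y(u)-y(v)\|_1 .$$
The optimal value of $(LP)$ is the least value of an embedding. This is due to [4]; here is the verification.

**Lemma 1** *If $x$ is feasible for $(LP)$, then $y_i(v)=1-x_{t_iv}$ defines a triangle embedding with $L(y)\le cx$. Conversely, for each triangle embedding $y$ there is a feasible $x$ with $cx=L(y)$.*

**Proof.** Given $x$, the components of $y(v)$ sum to 1, and $y(t_i)=e^i$. Also $y_1(v)=x_{t_2v}+x_{t_3v}-1\ge 0$, and likewise for $y_2(v)$ and $y_3(v)$. A vector $z\in\mathbf R^3$ with component-sum zero satisfies $\frac12\|z\|_1=\max_i|z_i|$. Hence
$$\tfrac12\|y(u)-y(v)\|_1=\max_i|x_{t_iu}-x_{t_iv}|\le x_{uv}.$$
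Given $y$, put $x_{uv}=\frac12\|y(u)-y(v)\|_1$. Then $x$ obeys the triangle inequality and $x_{t_iv}=1-y_i(v)$, so $x$ is feasible. $\square$

For an embedding $y$ and $0<\alpha\le1$, let
$$A_i(\alpha)=\{v\in V: y_i(v)\ge\alpha\}.$$
This set contains $t_i$ and no other terminal. For $i\neq j$, divide $V$ into $A_i(\alpha)$, $A_j(\alpha')\setminus A_i(\alpha)$, and the remaining nodes. The edges between different parts form a 3-cut, which is called *flat*, as in [5]. We can now state the main theorem ([5, Theorem 5] and [8]).

**Theorem 2**

*(a) For every 3-cut instance and every triangle embedding $y$, some flat 3-cut has weight at most $\frac{12}{11}L(y)$.*

*(b) For every integer $m\ge1$, there is an instance that has an embedding of value $11m+4$ and no 3-cut of weight less than $12m+4$.*

*Hence the least weight of a 3-cut never exceeds $\frac{12}{11}$ times the optimal value of $(LP)$, and this is false for any smaller constant.*

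The last sentence follows from (a) and (b) by Lemma 1. There are only $O(|V|^2)$ flat 3-cuts, and $(LP)$ is a relaxation of polynomial size, so we also recover the approximation algorithm of [5].

**Corollary 3** *Solving $(LP)$ and choosing a lightest flat 3-cut of the resulting embedding takes polynomial time, and has performance guarantee $\frac{12}{11}$.* $\square$

## 3 Proof of Theorem 2

### The upper bound

Fix an embedding $y$, and let $\mu$ be the least weight of a flat 3-cut. Let $f_i(\alpha)$ be the weight of the edges having exactly one end in $A_i(\alpha)$.

**Lemma 4** *If $\alpha_1,\alpha_2,\alpha_3$ are positive and sum to 1, then $f_1(\alpha_1)+f_2(\alpha_2)+f_3(\alpha_3)\ge2\mu$.*

**Proof.** Let $I(v)=\{i: y_i(v)\ge\alpha_i\}$. This set is non-empty, since $\sum_i y_i(v)=\sum_i\alpha_i$. Grouping the nodes by $\min I(v)$ gives a flat 3-cut, and grouping them by $\max I(v)$ gives another.

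An edge $uv$ is counted on the left-hand side once for each element in which $I(u)$ and $I(v)$ differ. If there is no such element, $uv$ is in neither 3-cut. If there is just one, $uv$ is in at most one of them, because adding an element to a non-empty set cannot change both its minimum and its maximum. So the left-hand side is at least the total weight of the two 3-cuts. $\square$

**Proof of Theorem 2(a).** Put $f=f_1+f_2+f_3$. An edge $uv$ contributes to $f_i$ on an interval of length $|y_i(u)-y_i(v)|$, so
$$2L(y)=\int_0^1 f. \tag{1}$$
For $i\ne j$ we have $f_i(\alpha)+f_j(\alpha)\ge\mu$, since the edges counted include a flat 3-cut. Adding over the three pairs gives
$$f(\alpha)\ge\tfrac32\mu. \tag{2}$$
Adding Lemma 4 over the three cyclic shifts of $(\alpha_1,\alpha_2,\alpha_3)$ gives
$$f(\alpha_1)+f(\alpha_2)+f(\alpha_3)\ge6\mu\qquad(\alpha_i>0,\ \alpha_1+\alpha_2+\alpha_3=1). \tag{3}$$
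Therefore
$$\frac32\int_0^{2/3}f=\int_0^{1/3}\Big(f(s)+f(\tfrac13+s)+f(\tfrac23-2s)\Big)\,ds\ \ge\ 2\mu .$$
Using (2) on the remaining third of the interval, we get $2L(y)\ge\frac43\mu+\frac12\mu=\frac{11}{6}\mu$. $\square$

### Bad examples

Let $q$ be a positive integer. The nodes of the grid $G_q=(V_q,E_q)$ are the triples of non-negative integers with sum $q$. Two nodes are adjacent if their $L_1$ distance is 2, and the terminals are $t_i=qe^i$. We use the embedding $y(v)=v/q$, whose value is $c(E_q)/q$.

For $d\in\{0,\dots,q\}$, let $P_3(d)$ be the path made of the three straight pieces
$$(q,0,0)\ \to\ (q-d,0,d)\ \to\ (0,q-d,d)\ \to\ (0,q,0).$$
Define $P_1(d)$ and $P_2(d)$ by permuting coordinates. Thus $P_i(d)$ joins the two terminals other than $t_i$, has $q+d$ edges, and contains every node whose $i$th coordinate is $d$.

**Lemma 5** *If a 3-cut $S$ contains exactly one edge of each of $P_1(d_1)$, $P_2(d_2)$, $P_3(d_3)$, then $d_1+d_2+d_3\le q-1$.*

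**Proof.** In $G_q\setminus S$, each node of $P_1(d_1)$ is still connected to $t_2$ or $t_3$. So no node in the component of $t_1$ has first coordinate $d_1$.

Let $uv$ be the edge of $S$ on $P_3(d_3)$, with $u$ on the side of $t_1$. The part of this path from $t_1$ to $u$ stays in the component of $t_1$, and its first coordinate takes every integer value from $q$ down to $u_1$. Hence $d_1<u_1$. By symmetry, $d_2<v_2$.

In particular, $u_1$ and $v_2$ are positive, so $uv$ lies on the middle piece of $P_3(d_3)$. There $u_1+v_2+d_3=q+1$, and the result follows. $\square$

Choose an integer $k$ with $q/2\le k\le q$, and put
$$w=2k+1-q,\qquad W=w+k.$$
For $i=1,2,3$, give weight $w$ to $P_i(0)$ and weight 1 to each of $P_i(1),\dots,P_i(k)$. This makes three families of paths, each of weight $W$. Let $c_e$ be the total weight of the paths that use $e$.

**Lemma 6** *With these weights, $L(y)=3W+\frac{3k(k+1)}{2q}$, and every 3-cut has weight at least $4W$.*

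**Proof.** Each unit of weight on $P_i(d)$ adds $1+d/q$ to $L(y)$, which gives the formula.

Let $S$ be a 3-cut. It meets every one of the paths; call a path *single* if it has just one edge in $S$. We claim that the single paths weigh at most $2W$. This is clear if some family has no single path. Otherwise, let $d_i$ be largest such that $P_i(d_i)$ is single. By Lemma 5, the single paths weigh at most
$$\sum_{i=1}^3(w+d_i)\le 3w+q-1=2W.$$
All other paths are met at least twice, so $c(S)\ge2\cdot3W-2W=4W$. $\square$

**Proof of Theorem 2(b).** Apply Lemma 6 with $q=3m$ and $k=2m$. Then $W=3m+1$, so $L(y)=11m+4$ and $4W=12m+4$. $\square$

## 4 The bound for each denominator

Theorems 4 and 6 of [5] replace $\frac{11}{12}$ by the following quantity when the solution has denominator $q$:
$$
F(q)=\begin{cases}
\frac{11}{12}+\frac1{12(q+1)}, & q\equiv0 \pmod 3\\[2pt]
\frac{11}{12}+\frac1{12q}, & q\equiv1 \pmod 3\\[2pt]
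\frac{11}{12}+\frac1{12q}-\frac1{12q^2}, & q\equiv2 \pmod 3.
\end{cases}
$$
The first case is proved there, and the other two are referred to a technical report. Lemmas 4 and 6 give all three.

**Theorem 7** *Let $q$ be a positive integer.*

*(a) For every instance and every triangle embedding $y$ with $qy$ integral, some flat 3-cut has weight at most $L(y)/F(q)$.*

*(b) The linear program*
$$(P_q)\qquad\min\{c(E_q)/q:\ c\ge0,\ c(S)\ge1\text{ for every 3-cut }S\text{ of }G_q\}$$
*has optimal value $F(q)$, and its dual has an optimal solution supported on flat 3-cuts.*

Take $k=\lfloor(2q+1)/3\rfloor$. As before let $W=3k+1-q$, and put $B=k(k+1)/(2W)$. The values are as follows.

| $q$ | $k$ | $W$ | $B$ |
|---|---|---|---|
| $3m$ | $2m$ | $3m+1$ | $m(2m+1)/(3m+1)$ |
| $3m+1$ | $2m+1$ | $3m+3$ | $(2m+1)/3$ |
| $3m+2$ | $2m+1$ | $3m+2$ | $(m+1)(2m+1)/(3m+2)$ |

In each row, substitution shows that
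$$F(q)=\frac34+\frac{3B}{4q}. \tag{4}$$

The next lemma takes the place of the integration in Section 3. It bounds fractional covers of a triangular array by lines. In that form the values $3B$ appear in Blackburn, Paterson, and Stinson [2], and the bound follows from Basit, Clifton, and Horn [1, Theorems 2.1 and 2.2]. We give a direct proof. Its triples follow the pattern used to place non-attacking queens on a triangle [2, 9].

**Lemma 8** *Suppose that $h(0),\dots,h(q-1)$ are non-negative, and that $h(a_1)+h(a_2)+h(a_3)\ge1$ whenever $a_1+a_2+a_3=q-1$. Then $H=\sum_a h(a)$ is at least $B$.*

**Proof.** Adding the $q-a$ inequalities with $a_1=a$ gives $(q-a)h(a)+2H\ge q-a$, that is,
$$h(a)\ge1-\frac{2H}{q-a}. \tag{5}$$
Next add the inequalities for the $k$ triples
$$\big(\lfloor j/2\rfloor,\ \ q-k+\lceil j/2\rceil,\ \ k-1-j\big),\qquad j=0,\dots,k-1.$$
The first entries are $0,\dots,m-1$, twice each, together with one $m$ if $k$ is odd. The second entries are $q-k$ once, and larger numbers at most twice each. The third entries are distinct. Since $q-k\ge m$, no number occurs more than three times in all.

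If $q=3m+1$, this gives $3H\ge2m+1$, as required.

If $q=3m$, then $m$ occurs at most twice. By (5),
$$3H\ge 2m+h(m)\ge2m+1-\frac Hm,$$
and so $H\ge B$.

If $q=3m+2$, then $m$ and $m+1$ each occur at most twice. By (5),
$$3H\ge2m+1+h(m)+h(m+1)\ge2m+3-\frac{H}{m+1}-\frac{2H}{2m+1}.$$
Since $3+\frac1{m+1}+\frac2{2m+1}=\frac{(2m+3)(3m+2)}{(m+1)(2m+1)}$, again $H\ge B$. $\square$

**Proof of Theorem 7.** (a) Define $\mu$ and $f$ as in Section 3. We may assume that $\mu>0$, and scale $c$ so that $\mu=\frac23$. As $qy$ is integral, $f$ is constant on each interval $(\frac aq,\frac{a+1}q]$, for $a=0,\dots,q-1$. Call its value there $1+h(a)$.

By (2), $h\ge0$. Applying (3) with $\alpha_i=(a_i+\frac13)/q$ gives the other hypothesis of Lemma 8. So by (1) and (4),
$$\frac{L(y)}{\mu}=\frac34\Big(1+\frac Hq\Big)\ge F(q).$$

(b) Divide the weights of Lemma 6 by $4W$. The result is feasible for $(P_q)$, and by (4) its objective value is $F(q)$. On the other hand, (a) shows that the objective value is at least $F(q)$ even if only the constraints for flat 3-cuts are kept. Thus $(P_q)$ and this smaller program both have optimal value $F(q)$. An optimal dual solution of the smaller program, extended by zeros, is then optimal for the dual of $(P_q)$. $\square$

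In particular, if $x^*$ is the solution of $(LP)$ found in Corollary 3 and $qx^*$ is integral, the algorithm returns a 3-cut of weight at most $cx^*/F(q)$.

## 5 Concluding Remarks

Equation (4) explains why the exact bound depends on $q$ modulo 3. The number $3B$ is the fractional covering number, determined in [1], of a triangular array with $q$ points on a side. Lemma 4 turns the 3-cut problem into that covering problem, and Lemma 6 shows that nothing is lost in doing so.

Section 6 of [5] proves a separate result: the guarantee in Corollary 3 cannot be improved for that particular algorithm. It needs different examples, and we have not treated it here.
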